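# The Complexity of Optimal Active Learning on General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose the nodes to query in a graph whose binary labels are assigned by an adversary with cutsize budget $K$. On trees, Cesa-Bianchi, Gentile, Vitale and Zappella gave efficient algorithms that are optimal up to constant factors, both under a query budget and for the sum of queries and mistakes. They left general graphs open. We show that neither guarantee extends unless $\mathrm{P}=\mathrm{NP}$. On $n$-node graphs, it is NP-hard to come within a factor $n^{1-\varepsilon}$ of the optimal number of mistakes, even when the query budget is multiplied by any constant. For the minimum number $\mathrm{OPT}$ of queries plus mistakes, we determine the exact exponent of the loss. A polynomial-time algorithm achieves cost $\widetilde O(\min\{\mathrm{OPT}^2,\sqrt{n\,\mathrm{OPT}}\})$, and at every polynomial scale of $\mathrm{OPT}$ it is NP-hard to improve this by a factor $n^{\varepsilon}$. In particular, the best efficient approximation factor is $n^{1/3\pm o(1)}$.

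## 1 Introduction

In many networked datasets the graph is cheap to observe, while the labels of its nodes are expensive. An active learner inspects the graph, requests the labels of a set $L$ of nodes, and predicts the others. Its only assumption is that at most $K$ edges join nodes with different labels. One would like to place the queries efficiently, and about as well as is possible on the given graph.

An example suggests why this may be difficult. Consider a large, well connected cluster of low-degree nodes, attached to a few queried hubs. The label of the cluster remains in doubt if the adversary can cheaply divide the hubs into two camps that pull on the cluster with similar strength. Deciding whether this is possible is a bisection problem. If it is impossible, the cluster needs no queries of its own. If it is possible, the cluster needs roughly $K$ of them. Now take $K$ such clusters, only one of which is vulnerable. The optimal learner pays roughly $K$ queries and mistakes. A learner that cannot identify the vulnerable cluster must either spend $K^2$ queries or risk $n/K$ mistakes. For $K=n^{1/3}$, both choices lose a factor $n^{1/3}$.

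Our starting point is the work of Cesa-Bianchi, Gentile, Vitale and Zappella [1] on trees. Their selection algorithm SEL, followed by a mincut classifier, makes at most ten times the mistakes that can be forced on any query set eight times smaller [1, Theorem 7]. When $K$ is known, a variant of SEL minimizes queries plus mistakes up to a constant factor [1, Theorem 14]. They ask whether efficient optimal algorithms exist on general graphs, and they suggest spanning trees as a possible route.

Later work on general graphs has concentrated on the function $\Psi(L)$ of Guillory and Bilmes [2], which gives a mistake bound of order $K/\Psi(L)$. Maximizing $\Psi$ is NP-hard [3]. Cohen-Addad, Lattanzi and Meierhans [4] proved a constant-factor hardness result and matched the optimal $\Psi$ with $O(\log n)$ times more queries. John, Meierhans and Probst Gutenberg [5] obtained an $\widetilde O(\log^{1.5}n)$-approximation without extra queries. These results concern an upper bound on the mistakes, whereas the two theorems of [1] compete with the true minimax number. We know of no earlier superconstant hardness result for that benchmark.

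In this paper we show that the benchmark is polynomially hard to approach, already on simple unweighted graphs with $K$ given. Under a query budget, no efficient algorithm can stay within a factor $n^a$ in mistakes and $n^b$ in queries if $a+2b<1$, unless $\mathrm P=\mathrm{NP}$.

For the sum of queries and mistakes we prove matching bounds. On instances whose optimum is at most $n^x$, the best cost attainable in polynomial time has exponent
$$\min\Bigl\{2x,\ \frac{1+x}{2}\Bigr\}.$$
For $x\ge 1/3$, this exponent is attained by running SEL on a suitable spanning tree. For $x<1/3$ we give a different algorithm. Under the Small-Set Expansion Hypothesis, the lower bounds persist even when the competitor must face the larger budget $7K/4$.

Several ingredients have precedents. Svitkina and Tardos [6] used bisection to prove hardness for minimizing the largest of several cuts. Keeping a self-reduction of SAT short by pruning is a classical device [7]. The ratio of cutsize to connectivity, which drives our spanning tree bound, appears in the work of Kleinberg, Sandler and Slivkins [8] on detection sets. The groups in Lemma 11 resemble the unbreakable sets of parameterized algorithms [9], and Lemma 10 adapts the counting of fork nodes in [1].

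## 2 Preliminaries and basic notation

Let $G=(V,E)$ be a simple connected graph with $n\ge2$ nodes. Given a labeling $\boldsymbol y\in\{-1,+1\}^V$, a **$\phi$-edge** is an edge whose endpoints have different labels. The cutsize $\Phi_G(\boldsymbol y)$ is the number of $\phi$-edges. A labeling is **feasible** if $\Phi_G(\boldsymbol y)\le K$.

We use the protocol of [1]. The learner selects $L\subseteq V$, the adversary then chooses a feasible labeling, and the learner predicts $V\setminus L$ from the labels of $L$. Let $\mathrm{LB}(L,K)$ be the minimum, over randomized predictors, of the worst-case expected number of mistakes.

Let $D(L,K)$ be the largest Hamming distance between two feasible labelings that agree on $L$. No predictor can distinguish two such labelings. On the other hand, the mincut classifier outputs a labeling of minimum cutsize among those consistent with the observed labels, and this labeling is feasible. Its worst-case number of mistakes $m(L,K)$ therefore satisfies
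$$\tfrac12D(L,K)\le \mathrm{LB}(L,K)\le m(L,K)\le D(L,K). \tag{1}$$

The **cost** of $L$ is $|L|+\mathrm{LB}(L,K)$, and $\mathrm{OPT}=\mathrm{OPT}(G,K)$ is the minimum cost. We have $1\le \mathrm{OPT}\le n$. By (1), $\mathrm{OPT}$ is within a factor two of the quantity $[q+m]_{\mathrm{OPT}}$ of [1].

The upper bounds use two tools. The first is the **Gomory–Hu tree** [10]. Every connected multigraph has an edge-weighted tree on the same nodes with two properties. The two sides of each tree edge form a cut whose size is the weight of that edge. The minimum cut between two nodes equals the smallest weight on their tree path.

The second is a **thin tree** routine. Given a $k$-edge-connected multigraph on $n$ nodes, it returns in polynomial time a spanning tree containing at most a fraction $\gamma/k$ of the edges of every cut. We take $\gamma$ to be a positive integer.

Karger's sampling theorem [11] gives such a routine with $\gamma=O(\log n)$. Keep each edge independently with probability $p=\min\{1,C\ln n/k\}$, for a large constant $C$. With probability $1-O(n^{-2})$, every cut retains a fraction between $p/2$ and $3p/2$ of its edges, so any spanning tree of the sample will do. A recent preprint [12] gives a deterministic routine with $\gamma=O(1)$. We state our bounds in terms of $\gamma$, so the exponents do not depend on that preprint.

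## 3 The hard graphs

We first isolate the problem faced by an adversary who wants to put a cluster in doubt.

**Definition 1.** A *split instance* $I$ consists of a nonempty set $U$, positive integer weights $c_i$ on its elements, nonnegative integer weights $w_{ij}$ on its unordered pairs, and an integer $\kappa\ge1$. All numbers are written in unary. The *size* of $I$ is $\kappa+1+\sum c_i+\sum w_{ij}$, and its *value* is
$$\mathrm{val}(I)=\min_{Z\subseteq U}\Bigl(\max\{c(Z),c(U\setminus Z)\}+w(Z,U\setminus Z)\Bigr).$$
For a constant $\eta\in[1,2]$, the problem $\eta$-SPLIT is to distinguish **positive** instances, with $\mathrm{val}(I)\le\kappa$, from **negative** instances, with $\mathrm{val}(I)\ge\eta(\kappa+1)$.

The main case is $\eta=1$, in which every instance is positive or negative.

Fix integers $\sigma$, $K$ and $N=2^d$ such that
$$K\ge2\sigma^2,\qquad N\ge5\sigma K. \tag{2}$$
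Let $I$ have size at most $\sigma$, and set $\lambda=\lfloor K/(\kappa+1)\rfloor+1$. Then $\lambda\le K$, and
$$\lambda(\kappa+1)>K,\qquad \lambda\kappa\le K-\frac{K}{\kappa+1}+\kappa\le K-\frac{K}{2\sigma}. \tag{3}$$

The **gadget** of $I$ has three kinds of nodes.

1. The **core** $X$ is a $d$-dimensional hypercube, with $N$ nodes.
2. The **hubs** are the elements of $U$. Hub $i$ is joined to $\lambda c_i$ core nodes, and no core node is joined to two hubs. This is possible because $\lambda c(U)\le \sigma K\le N$.
3. Each pair of hubs $i,j$ is joined by $\lambda w_{ij}$ paths of length two. Each path has its own **middle node**.

A gadget has between $N$ and $2N$ nodes, and each core node has degree at most $d+1$.

Given instances $I_1,\dots,I_M$ of size at most $\sigma$, take their gadgets, each with its own $\lambda$. Designate one hub in each gadget, and connect the designated hubs in a path. This is the **hard graph** of $I_1,\dots,I_M$. It is simple and connected, and $MN\le n\le2MN$. We denote its cores by $X_1,\dots,X_M$.

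## 4 Analysis

We first show that a good query set for a hard graph reveals enough about the instances $I_1,\dots,I_M$ to solve SAT. We then give the matching algorithm, initially with an estimate of $\mathrm{OPT}$ as input and finally without it.

### 4.1 Lower bounds

**Lemma 1.** *The problem $1$-SPLIT is NP-hard. Under the Small-Set Expansion Hypothesis, $\frac74$-SPLIT is NP-hard.*

*Proof.* It is NP-complete to decide whether a graph on $2h$ nodes has a bisection cutting at most $\ell$ edges [13]. Let $U$ be its node set and $w$ its adjacency matrix. Set $c_i=\ell+1$ and $\kappa=(\ell+1)h+\ell$. If $|Z|\neq h$, then $Z$ has value at least $(\ell+1)(h+1)>\kappa$. If $|Z|=h$, then $Z$ has value at most $\kappa$ exactly when it cuts at most $\ell$ edges.

For the second statement we use the hardness of balanced separator [14, Theorem 3.5 and Corollary 3.6]. Consider graphs on a set $U$, with edge weights $\omega$ normalized so that the weighted degrees $\pi_i$ sum to one. Under the hypothesis, there is a constant $\theta>0$ for which it is NP-hard to distinguish the following cases:

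- some $Z$ has $\pi(Z)=1/2$ and $\omega(Z,U\setminus Z)\le\theta/1000$;
- every $Z$ with $1/10<\pi(Z)<9/10$ has $\omega(Z,U\setminus Z)\ge\theta$.

With the real weights $c=\pi$ and $w=\omega/\theta$, the value is at most $0.501$ in the first case and at least $0.9$ in the second. Multiply all weights by $B=1000|U|^2$ and round them up, making each $c_i$ positive. Rounding adds at most $|U|^2$ to the value. Set $\kappa=0.502B$. The value is now at most $\kappa$ in the first case, and at least $0.9B\ge\frac74(\kappa+1)$ in the second. $\square$

**Lemma 2.** *Suppose that one of $I_1,\dots,I_M$ is positive and all the others are negative. Then their hard graph satisfies $\mathrm{OPT}(G,\eta K)\le\sigma M+8K+1$.*

*Proof.* Consider any labeling $\boldsymbol y$ and any gadget. Its *majority label* is the most frequent label on its core, with ties going to $+1$. Let $S$ be the set of *minority* nodes of the core. In a hypercube, a set $S$ of at most half the nodes has at least $|S|$ outgoing edges. Hence the core contains at least $|S|$ $\phi$-edges.

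Let $Z$ be the set of hubs that disagree with the majority label. Of the $\lambda c(Z)$ edges from $Z$ to the core, at most $|S|$ end in $S$, and the others are $\phi$-edges. Each length-two path between $Z$ and $U\setminus Z$ also contains a $\phi$-edge. Adding the three contributions gives
$$\Phi_G(\boldsymbol y)\ge\lambda\bigl(c(Z)+w(Z,U\setminus Z)\bigr). \tag{4}$$

Let $L^*$ consist of all hubs, together with $4K+1$ core nodes of the positive gadget. Let $\boldsymbol y,\boldsymbol y'$ agree on $L^*$ and have cutsize at most $\eta K\le2K$. We claim that they have the same majority label in every gadget.

Suppose their majority labels differ in a negative gadget. The two sets $Z$ are then complementary. By (4) and (3), one of the two labelings has cutsize at least
$$\lambda\,\mathrm{val}(I)\ge\eta\lambda(\kappa+1)>\eta K,$$
a contradiction. Suppose they differ in the positive gadget. Then each of the $4K+1$ queried core nodes is a minority node for one of the two labelings. But each labeling has at most $2K$ minority nodes. This proves the claim.

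Consequently, every core node on which $\boldsymbol y$ and $\boldsymbol y'$ differ is a minority node for one of them. The number of these nodes is at most the total number of $\phi$-edges that the two labelings have inside cores. If they differ on a middle node, an edge from that node to a hub is a $\phi$-edge for one of them. Thus their distance is at most $\Phi_G(\boldsymbol y)+\Phi_G(\boldsymbol y')\le4K$. Since $|L^*|\le\sigma M+4K+1$, the lemma follows from (1). $\square$

**Lemma 3.** *If $I_r$ is positive and $|L\cap X_r|\le\frac{K}{2\sigma(d+1)}$, then $\mathrm{LB}(L,K)\ge N/4$.*

*Proof.* Let $Z$ attain the value of $I_r$. In gadget $r$, label $Z$ with $+1$ and the other hubs with $-1$. Give each middle node the label of one of its two neighbors. Give all nodes outside this gadget the label of its designated hub.

Whichever constant label we now give to $X_r$, the cutsize is at most $\lambda\kappa$. Let $\boldsymbol y$ label $X_r$ with $+1$. Let $\boldsymbol y'$ label $X_r\setminus L$ with $-1$ and $X_r\cap L$ with $+1$. By (3), $\boldsymbol y$ is feasible and
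$$\Phi_G(\boldsymbol y')\le\lambda\kappa+(d+1)|L\cap X_r|\le K.$$
The two labelings agree on $L$ and differ on at least $N-K\ge N/2$ nodes. Now apply (1). $\square$

These lemmas say that a good algorithm must place many queries in the positive gadget whenever that gadget is unique. This is enough to prove our main result.

**Theorem 4.** *Fix constants $x\in(0,1)$ and $\alpha,\beta\in[x,1)$ such that*
$$\alpha<2x\qquad\text{and}\qquad\alpha+\beta<1+x.$$
*Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns a set $L$ with*
$$|L|\le n^\alpha\qquad\text{and}\qquad \mathrm{LB}(L,K)\le n^\beta$$
*on all sufficiently large inputs $(G,K)$ satisfying $\mathrm{OPT}(G,K)\le n^x$. Under the Small-Set Expansion Hypothesis, the same holds with the stronger promise $\mathrm{OPT}(G,7K/4)\le n^x$.*

*Proof.* Let $\eta$ be $1$ or $7/4$, according to the statement being proved. Suppose that algorithm $A$ has the stated guarantee. By imposing its time bound, we may assume that $A$ returns some node set on every input.

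*Choice of parameters.* The assumptions allow us to choose rationals $\mu,\xi$ with
$$\alpha-x<\mu<\min\{x,1-\beta\},\qquad \max\{0,\alpha-\mu\}<\xi<x.$$
In particular, $\mu>0$ and $\xi<x\le\beta<1-\mu$.

Given $\sigma$, take $\tau=2^j$ with $j$, $j\mu$ and $j\xi$ positive integers, and put
$$M=\tau^\mu,\qquad K=\tau^\xi,\qquad N=\tau^{1-\mu}.$$
We require (2), together with
$$\sigma M+8K+1\le\tau^x,\qquad \frac{(2\tau)^\alpha}{M}\le\frac{K}{2\sigma(d+1)},\qquad (2\tau)^\beta<\frac N4. \tag{5}$$
Each of these five inequalities has a strict gap between the exponents of $\tau$, and $d\le\log_2\tau$. They therefore all hold for some $\tau$ polynomial in $\sigma$, which we take large enough for the guarantee of $A$ to apply. The resulting hard graphs have $\tau\le n\le2\tau$.

*Discarding an instance.* Suppose we are given $M$ instances of size at most $\sigma$, each positive or negative. Run $A$ on their hard graph, with budget $K$, to obtain $L$. Discard an instance $I_r$ that minimizes $|L\cap X_r|$.

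**Claim.** If at least one instance was positive, then a positive instance remains.

*Proof of Claim.* This is clear if two or more were positive. If exactly one was positive, Lemma 2 and (5) show that the promise of $A$ holds. Hence
$$|L\cap X_r|\le\frac{n^\alpha}{M}\le\frac K{2\sigma(d+1)},\qquad \mathrm{LB}(L,K)\le n^\beta<\frac N4.$$
By Lemma 3, $I_r$ is not positive. This proves the claim.

*Solving SAT.* By Lemma 1, there is a polynomial-time reduction $f$ from SAT to $\eta$-SPLIT. Given a formula $F$, choose $\sigma\ge|F|$, polynomial in $|F|$, that bounds the size of $f(F')$ for every $F'$ obtained from $F$ by fixing variables.

Maintain a list of formulas, initially containing only $F$. For each variable in turn, replace every formula in the list by its two restrictions. Then, while the list has at least $M$ members, choose $M$ of them, apply the discarding step to their images under $f$, and delete the corresponding formula.

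The list never exceeds $2M$ members, so the procedure takes polynomial time. By the claim, if $F$ is satisfiable then the list always contains a satisfiable formula. Once all variables are fixed, we decide $F$ by evaluating the list. Thus $\mathrm P=\mathrm{NP}$. $\square$

**Corollary 5.** *Fix $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time selection algorithm that is given $G$ and $K$ has any of the following guarantees.*

*(a) For some fixed $x\in(0,1)$, its cost is at most $n^{\min\{2x,(1+x)/2\}-\varepsilon}$ whenever $\mathrm{OPT}\le n^x$.*

*(b) Its cost is always $O(n^{1/3-\varepsilon}\,\mathrm{OPT})$, or always $O(\mathrm{OPT}^{2-\varepsilon})$.*

*(c) For some fixed $a,b\ge0$ with $a+2b<1$, when also given a budget $Q$ it returns $L$ with*
$$|L|\le n^bQ,\qquad \mathrm{LB}(L,K)\le n^a\min_{|L'|\le Q}\mathrm{LB}(L',K).$$

*Proof.* We may assume that $\varepsilon$ is small. For (a), apply Theorem 4 with $\alpha=\beta=\min\{2x,(1+x)/2\}-\varepsilon$.

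For large $n$, either guarantee in (b) implies the one in (a), with $x=1/3$ and a smaller $\varepsilon$.

For (c), choose $x$ with $b<x<1-a-b$, and set $Q=\lfloor n^x\rfloor$. If $\mathrm{OPT}\le n^x$, the minimum in (c) is at most $n^x$. Apply Theorem 4 with $\alpha=x+b$ and $\beta=x+a$. $\square$

Parts (c) and (b) rule out extensions to general graphs of Theorems 7 and 14 of [1], respectively. They hold whatever predictor is used, even one with unlimited running time.

**Remark 1.** Randomized selection algorithms that succeed with probability $2/3$ are excluded unless $\mathrm{NP}=\mathrm{RP}$. In each discarding step, run $A$ independently $\lceil\log^2\tau\rceil$ times, and let $L$ be the union of the outputs of size at most $n^\alpha$. Adding queries cannot increase $\mathrm{LB}$, and the extra logarithmic factor is absorbed by the gap in (5). Each of the polynomially many steps now fails with probability at most $3^{-\log^2\tau}$. The procedure accepts only when it finds a satisfying assignment.

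### 4.2 Upper bounds

We may assume $K\le|E|$. In this subsection the algorithm receives an integer $P\ge1$, to be thought of as an estimate of $\mathrm{OPT}$. Set
$$k=\Bigl\lfloor\frac K{2P}\Bigr\rfloor+1,\qquad s=12\gamma P.$$
Two nodes are *equivalent* if no cut with fewer than $k$ edges separates them. We call $P$ **admissible** if there are at most $2P$ equivalence classes. This can be tested by minimum cut computations.

**Lemma 6.** *Every integer $P\ge \mathrm{OPT}$ is admissible.*

*Proof.* Suppose there are $2P+1$ pairwise inequivalent nodes. Start from the partition $\{V\}$. While two of these nodes lie in the same part, refine the partition by a cut of at most $k-1$ edges that separates them. This ends after at most $2P$ steps, with at least $2P+1$ parts.

At most $2P(k-1)\le K$ edges join different parts, so every labeling that is constant on each part is feasible. Any set $L$ misses at least $2P+1-|L|$ parts, and so $D(L,K)\ge2P+1-|L|$. By (1), every $L$ has cost greater than $P$. $\square$

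**Lemma 7.** *If $P$ is admissible, one can compute in polynomial time a spanning tree $T$ of $G$ such that $\Phi_T(\boldsymbol y)\le s/2$ for every feasible $\boldsymbol y$.*

*Proof.* Choose one representative of each class, order the representatives, and add $k$ parallel edges between consecutive ones. Every cut either splits a class or separates two consecutive representatives. The resulting multigraph is therefore $k$-edge-connected.

Compute a thin tree of this multigraph. Since $K<2Pk$, a feasible labeling cuts at most
$$\frac\gamma k\,(K+2Pk)\le4\gamma P$$
edges of the tree. The tree uses fewer than $2P$ added edges. Delete them and reconnect it with edges of $G$. This increases the bound to at most $4\gamma P+2P\le s/2$. $\square$

We build two query sets from $T$. The **first query set** $L_1$ consists of the first $t=\min\{n,\lceil\sqrt{ns}\,\rceil\}$ nodes that SEL chooses on $T$. Recall that SEL repeatedly removes a centroid of the largest remaining component. After $t$ steps, every component has at most $2n/(t+1)$ nodes [1, Lemma 3].

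**Lemma 8.** *If $P$ is admissible, then $|L_1|+D(L_1,K)\le4\sqrt{ns}$.*

*Proof.* Suppose two feasible labelings agree on $L_1$ and differ somewhere in a component of $T\setminus L_1$. This component has a neighbor in $L_1$, so some edge of $T$ incident to it is a $\phi$-edge for one of the two labelings. Each edge of $T$ is incident to at most one component. By Lemma 7, the labelings differ in at most $s$ components.

Thus $D(L_1,K)\le2ns/(t+1)\le2\sqrt{ns}$ if $t<n$, and $D(L_1,K)=0$ if $t=n$. Finally, $t\le2\sqrt{ns}$. $\square$

The second query set also uses minimum cuts in $G$. List the nodes in the order in which a depth-first visit of $T$ discovers them. Divide the list into consecutive **blocks** of exactly $2P+1$ nodes, leaving at most $2P$ nodes over. A labeling **splits** a block if it is not constant on it.

The tree paths between consecutive nodes of the list use each edge of $T$ at most twice. By Lemma 7,
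$$\text{every feasible labeling splits at most $s$ blocks.} \tag{6}$$

Two blocks are **tied** if every cut of $G$ that has one block entirely on each side has more than $K$ edges. One minimum cut computation decides this. If a feasible labeling splits neither of two tied blocks, it gives them the same label.

Scan the blocks in any order, and **keep** a block if it is tied to at most $2s$ previously kept blocks. The **second query set** $L_2$ contains one node from each kept block.

**Lemma 9.** *If $P$ is admissible, then $D(L_2,K)\le7sP$.*

*Proof.* Let $\boldsymbol y,\boldsymbol y'$ be feasible and agree on $L_2$. By (6), at most $2s$ blocks are split by at least one of them. Let $A$ be any other block. If $A$ is kept, the two labelings agree on it. Otherwise $A$ is tied to at least $2s+1$ kept blocks, and one of these, say $B$, is split by neither labeling. Then
$$\boldsymbol y(A)=\boldsymbol y(B)=\boldsymbol y'(B)=\boldsymbol y'(A).$$
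Hence the distance between the labelings is at most $2s(2P+1)+2P\le7sP$. $\square$

It remains to bound the number of kept blocks. A family $\mathcal A$ of blocks is **separated** if, for any two of its members, some feasible labeling gives them different labels and splits no member of $\mathcal A$.

**Lemma 10.** *If $P\ge \mathrm{OPT}$, then every separated family has at most $2P$ blocks.*

*Proof.* By (1), an optimal query set $L^*$ satisfies $|L^*|\le P$ and $D(L^*,K)\le2P$.

Let $\mathcal A$ be separated, with $|\mathcal A|\ge2$. Contract each of its blocks to a single node, and take a Gomory–Hu tree of the resulting multigraph. The tree path between any two contracted blocks contains an edge of weight at most $K$. Choose an inclusion-minimal set of tree edges of weight at most $K$ whose removal separates all contracted blocks. By minimality, each resulting component contains exactly one of them.

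We obtain a partition of $V$ into sets $V_A\supseteq A$, for $A\in\mathcal A$, and a tree $R$ on $\mathcal A$. The two sides of each edge of $R$ form a cut of $G$ with at most $K$ edges.

Suppose $A$ has degree one or two in $R$. Then two feasible labelings differ exactly on $V_A$. For degree one, use a constant labeling and the cut of the incident edge. For degree two, use the cuts of the two incident edges, with signs chosen to agree outside $V_A$. Since $|V_A|\ge2P+1>D(L^*,K)$, the set $V_A$ must meet $L^*$.

Thus $R$ has at most $P$ nodes of degree at most two. A tree has fewer nodes of degree at least three than leaves, so $|\mathcal A|\le2P$. $\square$

The kept blocks need not form a separated family, because a cut between two of them may split others. The next lemma extracts a large separated subfamily.

**Lemma 11.** *If $P\ge \mathrm{OPT}$, then $|L_2|\le21sP$.*

*Proof.* Throughout this proof, "block" means kept block. Given a set $\mathcal Y$ of feasible labelings, call a block *dead* if some member of $\mathcal Y$ splits it. Partition the other blocks into nonempty *groups*, putting two blocks together when every member of $\mathcal Y$ gives them the same label.

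Choosing one block from each group gives a separated family. By Lemma 10, there are at most $2P$ groups.

Fix a set $\mathcal Y$ that maximizes
$$\sum_{\text{groups }g}\min\{|g|,2s+1\}\;-\;\#\{\text{dead blocks}\}. \tag{7}$$
This choice is made only in the analysis. The empty set gives a nonnegative value, so there are at most $2P(2s+1)$ dead blocks.

**Claim.** There is no feasible labeling $\boldsymbol y$ and group $g$ such that $\boldsymbol y$ is constantly $+1$ on at least $2s+1$ blocks of $g$ and constantly $-1$ on at least $2s+1$ blocks of $g$.

*Proof of Claim.* Otherwise, add $\boldsymbol y$ to $\mathcal Y$. The contribution of $g$ to the sum in (7) increases by $2s+1$. The function $z\mapsto\min\{z,2s+1\}$ is subadditive and $1$-Lipschitz. Hence the contribution of any other group decreases by at most the number of its blocks that die. By (6), at most $s$ blocks die. So (7) increases by at least $(2s+1)-s-s>0$, contradicting maximality. This proves the claim.

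Call a block $A$ in a group $g$ *exposed* if there is a feasible labeling $\boldsymbol y^A$ that is constant on $A$, and is constant with that same label on at most $2s$ blocks of $g$, counting $A$.

If two blocks of a group are not tied, some feasible labeling gives them opposite constant labels. By the claim, one of them is exposed. The unexposed blocks of a group are therefore pairwise tied. The last of them to be scanned was kept, so there are at most $2s+1$ of them. Over all groups, this gives at most $2P(2s+1)$ unexposed blocks.

To count the exposed blocks, form a directed graph on them. Draw an arc from $A$ to $B\ne A$ in either of two cases:

1. $\boldsymbol y^A$ splits $B$;
2. $B$ is in the group of $A$, and $\boldsymbol y^A$ gives both the same constant label.

Every outdegree is at most $s+(2s-1)$. Hence every subgraph of the underlying undirected graph has a node of degree at most $6s-2$. Greedy selection gives an independent set $\mathcal A$ containing at least a fraction $1/(6s)$ of the exposed blocks.

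The family $\mathcal A$ is separated. Two members from different groups receive different labels from some labeling in $\mathcal Y$, and that labeling splits only dead blocks. Two members $A,B$ of the same group receive different labels from $\boldsymbol y^A$, which splits no member of $\mathcal A$ by independence. By Lemma 10, there are at most $6s\cdot2P$ exposed blocks.

Adding the dead, unexposed and exposed blocks gives
$$|L_2|\le4P(2s+1)+12sP\le21sP.\qquad\square$$

### 4.3 Calibration of the estimate

The algorithm cannot simply compare its candidates by cost, since we have no efficient way to evaluate $\mathrm{LB}$. However, Lemmas 8 and 9 hold for every admissible $P$, including values below $\mathrm{OPT}$. They therefore provide computable upper bounds.

For each admissible $P\in\{1,\dots,n\}$, construct $L_1$ and $L_2$. Assign the score $4\sqrt{ns}$ to $L_1$ and the score $|L_2|+7sP$ to $L_2$. Return the candidate $L$ with the smallest score, and predict with the mincut classifier on $G$.

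**Theorem 12.** *For every $G$ and $K$, this algorithm runs in polynomial time and satisfies*
$$|L|+m(L,K)=O\Bigl(\min\bigl\{\gamma\,\mathrm{OPT}^2,\ \sqrt{\gamma\, n\,\mathrm{OPT}}\bigr\}\Bigr)=O\bigl(\gamma^{2/3}n^{1/3}\,\mathrm{OPT}\bigr).$$
*With the sampling routine of Section 2, we have $\gamma=O(\log n)$ and the bound holds with probability $1-O(1/n)$. With the routine of [12], the algorithm is deterministic and $\gamma=O(1)$.*

*Proof.* The algorithm uses at most $n$ calls to the thin tree routine, and polynomially many minimum cut computations and tree visits. Suppose all thin tree calls succeed. By (1) and Lemmas 8 and 9, the score of each candidate bounds its queries plus mistakes.

Consider $P=\lceil \mathrm{OPT}\rceil\le\min\{n,2\,\mathrm{OPT}\}$, which is admissible by Lemma 6. By Lemma 11, one of its two candidates has score at most
$$\min\{28sP,\ 4\sqrt{ns}\},\qquad\text{where } s=12\gamma P.$$
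This proves the first bound. The second follows from
$$\min\Bigl\{\gamma\,\mathrm{OPT},\sqrt{\gamma n/\mathrm{OPT}}\Bigr\}\le(\gamma\,\mathrm{OPT})^{1/3}\,(\gamma n/\mathrm{OPT})^{1/3}=\gamma^{2/3}n^{1/3}.\qquad\square$$

When $\mathrm{OPT}\le n^x$, Theorem 12 gives cost $\widetilde O(n^{\min\{2x,(1+x)/2\}})$. This matches Corollary 5(a) for every $x\in(0,1)$.

## 5 On the use of spanning trees

Lemma 8 and Corollary 5(a) show that, for $x\ge1/3$, SEL on the tree of Lemma 7 attains the best exponent available in polynomial time. In this range, selecting queries on a spanning tree, as proposed in [1], is the right approach. When $\mathrm{OPT}$ is small, it can fail for every spanning tree and every stopping rule.

To see this, let $r=\lfloor\sqrt n\rfloor$. Join a cycle $C$ on $n-r$ nodes to a cycle $C'$ on $r$ nodes by a bridge, and let $K=1$. Every feasible labeling is constant on each cycle, so $\mathrm{OPT}\le2$.

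Every spanning tree has maximum degree at most three, so removing $t$ nodes leaves at most $2t+1$ components. For large $n$ and $t\le\sqrt n/5$, the largest component has more than $2r$ nodes. Its intersection with $C$ is connected and contains more than half of its nodes, so its centroid lies in $C$.

Thus SEL does not query $C'$ during its first $\lfloor\sqrt n/5\rfloor$ steps. Neither do the fork nodes that it adds, since these lie on tree paths between its queries. A query set that misses $C'$ has $\mathrm{LB}\ge r/2$. The cost of SEL is therefore $\Omega(\sqrt n)$ whenever it stops, while Theorem 12 gives cost $O(\gamma)$.

## 6 Conclusions and open problems

The constant-factor guarantees of [1] cannot be extended efficiently from trees to general graphs unless $\mathrm P=\mathrm{NP}$. For the sum of queries and mistakes, the optimal approximation factor is $n^{1/3\pm o(1)}$. More precisely, the best efficient cost guarantee is $\min\{\mathrm{OPT}^2,\sqrt{n\,\mathrm{OPT}}\}$, up to subpolynomial factors.

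Three questions remain. First, under a fixed query budget we have excluded the region $a+2b<1$, but we do not know whether this is the whole hard region. Second, our hardness result with constant slack in $K$ relies on the Small-Set Expansion Hypothesis, and it would be desirable to derive it from $\mathrm P\ne\mathrm{NP}$ alone. Third, Lemma 3 uses the order of play in [1], where the whole query set is fixed before the labeling is chosen. Our lower bounds therefore do not cover learners that choose queries adaptively or hide their random choices from the adversary.
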